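\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[bookmarksnumbered,colorlinks,plainpages]{hyperref}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\theoremstyle{definition}
\newtheorem{rem}{\bf Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf A short proof of the semi-convergence of the modified generalized shift-splitting method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Salkuyeh and Rahimian proved that the modified generalized shift-splitting (MGSS) method is semi-convergent for consistent singular saddle point problems, provided that the $(1,1)$-block is positive definite and the block diagonal shift is symmetric positive definite. A proof of this theorem in one paragraph is given. It rests on a difference of two squares and uses no eigenvalues, no index computation and no semi-convergence criterion. The statements of those authors on the pseudo-spectral radius and on the index follow as a corollary. For a symmetric positive definite $(1,1)$-block and a nonzero off-diagonal block, their eigenvalue bounds for the preconditioned matrix are also derived briefly, with a smaller interval for the nonzero real eigenvalues.

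\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be positive definite, in the sense that $x^TAx>0$ for all $0\neq x\in\mathbb{R}^n$, and let $B\in\mathbb{R}^{m\times n}$. Our subject is the saddle point problem
\begin{equation}\label{sys}
\cA u\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}=b,
\end{equation}
which is assumed to have at least one solution. The matrix $A$ need not be symmetric. The case of interest is $\rank(B)<m\leqslant n$, in which $\cA$ is singular, although our arguments do not need this restriction.

The shift-splitting iteration was introduced by Bai et al.\ in \cite{BYS} for non-Hermitian positive definite systems. Cao et al.\ carried it over to saddle point problems in \cite{CDN}, and a version with two parameters, the generalized shift-splitting (GSS) method, was analyzed for nonsymmetric $A$ in \cite{CLY}. Singular problems were treated by Chen and Ma \cite{CM}, Cao and Miao \cite{CaoMiao}, and Shen and Shi \cite{SS}. Eigenvalue bounds for the associated preconditioners can be found in \cite{RCN,SSY}. In \cite{SR}, Salkuyeh and Rahimian allowed the shift to have arbitrary symmetric positive definite diagonal blocks. Their main result is that the resulting MGSS method converges to a solution of \eqref{sys} from every initial guess. Masoudi and Salkuyeh \cite{MS} later extended it to a larger family of splittings.

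The proofs in \cite{SR,MS} go through the classical criterion \cite{BP} for an iteration matrix $\Gamma$. An eigenvector calculation shows that all eigenvalues of $\Gamma$ other than $1$ lie in the open unit disk. A second calculation shows that $I-\Gamma$ has index one. The criterion, which rests on the Jordan form, then turns these two facts into convergence.

The shortest earlier route that we know shortens the two calculations by means of Kellogg's lemma \cite{Kellogg}, according to which the Cayley transform of a positive semidefinite matrix is a contraction. Aslani and Salkuyeh \cite{AS} follow it for a related splitting. They obtain the index from the fact that a contraction and its adjoint have the same fixed vectors, for which they refer to Bai \cite{Bai}. They exclude the other eigenvalues of modulus one by examining the case of equality in the lemma, and then they apply the criterion.

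In this paper, only the one-line identity behind Kellogg's lemma is kept, and those three steps are all dropped. We apply the identity to the errors of the iteration. In a suitable norm, each step lowers the squared error by exactly the $A$-energy of its first block. This makes the first block converge, and the second block row of the iteration then makes the residual tend to zero.

The tools are classical. A decreasing distance was used by Lions and Mercier \cite{LM} to study the Peaceman--Rachford method; see also \cite[Section 6.4.2]{Comb}. Their conclusion under strong monotonicity does not apply directly here, because $v^T\cA v=0$ for every $v=(0;y)$. Our passage from a subsequence to the whole sequence is the standard argument for Fej\'er monotone sequences \cite[Chapter 5]{BC}. What we contribute is the combination of these ideas into a direct proof for the MGSS method; no result from these sources is assumed.

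We write $(x;y)$ for $(x^T,y^T)^T$ and $v^*$ for the conjugate transpose of $v$. For a symmetric positive definite matrix $W$ we put $\|v\|_W=\sqrt{v^*Wv}$, and we denote its extreme eigenvalues by $\lambda_{\min}(W)$ and $\lambda_{\max}(W)$. The pseudo-spectral radius $\vartheta(\Gamma)$ is the largest modulus of an eigenvalue of $\Gamma$ different from $1$.

Section \ref{Sec2} recalls the method, and Section \ref{Sec3} proves its semi-convergence. Section \ref{Sec4}, which is independent of Section \ref{Sec3}, deals with the eigenvalue bounds for symmetric $A$. Section \ref{Sec5} concludes.

\section{The MGSS iterative method}\label{Sec2}

Given symmetric positive definite matrices $H\in\mathbb{R}^{n\times n}$ and $Q\in\mathbb{R}^{m\times m}$, set
\[
\Omega=\begin{pmatrix}H&0\\0&Q\end{pmatrix},\qquad \cM=\frac12(\Omega+\cA),\qquad \cN=\frac12(\Omega-\cA).
\]
For real $v=(x;y)$ we have $v^T\cA v=x^TAx\geqslant0$. Hence $v^T\cM v>0$ for $v\neq0$, and $\cM$ is nonsingular. Starting from a real vector $u^{(0)}$, the MGSS method of \cite{SR} computes $u^{(k)}=(x^{(k)};y^{(k)})$ from
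\begin{equation}\label{it}
\cM u^{(k+1)}=\cN u^{(k)}+b.
\end{equation}
Its iteration matrix is $\Gamma=\cM^{-1}\cN=I-\cM^{-1}\cA$. The choice $H=\alpha I$, $Q=\beta I$ gives the GSS method.

\begin{definition}[see \cite{BP}]
The method \eqref{it} is called semi-convergent when every choice of $u^{(0)}$ yields a sequence that converges to some solution of \eqref{sys}.
\end{definition}

\section{Semi-convergence of the MGSS iterative method}\label{Sec3}

We begin with the identity behind Kellogg's lemma, in weighted form.

\begin{lem}\label{lem}
For every real vector $v=(x;y)$,
\[
\|\cM v\|_{\Omega^{-1}}^2-\|\cN v\|_{\Omega^{-1}}^2=x^TAx.
\]
\end{lem}
\begin{proof}
The left-hand side equals $(\cM v+\cN v)^T\Omega^{-1}(\cM v-\cN v)=(\Omega v)^T\Omega^{-1}\cA v=x^TAx$.
\end{proof}

\begin{thm}\label{main}
Let $A$ be positive definite, $B$ arbitrary, and $H$ and $Q$ symmetric positive definite. If \eqref{sys} is consistent, then the MGSS method is semi-convergent.
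\end{thm}
\begin{proof}
Take any solution $u_\star=(x_\star;y_\star)$ and put $d_k=\|\cM(u^{(k)}-u_\star)\|_{\Omega^{-1}}^2$. Since $\cM(u^{(k+1)}-u_\star)=\cN(u^{(k)}-u_\star)$, Lemma \ref{lem} gives
\begin{equation}\label{drop}
d_k-d_{k+1}=(x^{(k)}-x_\star)^TA(x^{(k)}-x_\star).
\end{equation}
Thus $d_k\geqslant0$ is nonincreasing, so $u^{(k)}$ is bounded and $d_k-d_{k+1}\to0$. As $A$ is positive definite, $x^{(k)}\to x_\star$. The second block row of \eqref{it}, with $g=-Bx_\star$, now shows that
\begin{equation}\label{row}
Q(y^{(k+1)}-y^{(k)})=B(x^{(k+1)}+x^{(k)}-2x_\star)\to0.
\end{equation}
Therefore $b-\cA u^{(k)}=\cM(u^{(k+1)}-u^{(k)})\to0$, and the bounded sequence $u^{(k)}$ has a subsequence converging to a solution. Choose this solution as $u_\star$. Then $d_k$ is nonincreasing and has a subsequence tending to $0$. Hence $d_k\to0$, that is, $u^{(k)}\to u_\star$.
\end{proof}

This completes the proof of the main result of \cite{SR}. There it is obtained from two statements about $\Gamma$, namely \cite[Theorems 1 and 2]{SR}, and it comes with a formula for the limit. All three can be read off from Theorem \ref{main}.

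\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{main}:
\begin{enumerate}
\item[(a)] $\vartheta(\Gamma)<1$;
\item[(b)] $\rank(I-\Gamma)=\rank\big((I-\Gamma)^2\big)$;
\item[(c)] the limit of \eqref{it} is $G^D\cM^{-1}b+(I-GG^D)u^{(0)}$, where $G=I-\Gamma$ and $G^D$ is its Drazin inverse.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem \ref{main} with $b=0$, the sequence $\Gamma^kv$ converges for every real $v$, and so for every complex $v$.

(a) If $\Gamma v=\lambda v$ with $v\neq0$, then $\lambda^k$ converges. Hence $\lambda=1$ or $|\lambda|<1$.

(b) If $G^2v=0$, then $\Gamma^kv=v-kGv$, which converges only if $Gv=0$. So $G$ and $G^2$ have the same null space.

(c) By (b), the matrix $E=GG^D=G^DG$ satisfies $EG=G$. The limit $u_\star$ solves $Gu_\star=\cM^{-1}b$, so $Eu_\star=G^D\cM^{-1}b$. The steps $u^{(k+1)}-u^{(k)}=G(u_\star-u^{(k)})$ are annihilated by $I-E$, so $(I-E)u_\star=(I-E)u^{(0)}$. Add the two equalities.
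\end{proof}

\begin{rem}
The proof of Theorem \ref{main} also works when the zero block of $\cA$ is replaced by a symmetric positive semidefinite matrix $C$, a case covered by \cite[Corollary 1]{MS}. The right-hand side of \eqref{drop} gains the term $(y^{(k)}-y_\star)^TC(y^{(k)}-y_\star)\geqslant0$, so that $C(y^{(k)}-y_\star)\to0$ as well. The right-hand side of \eqref{row} gains the term $-C(y^{(k+1)}+y^{(k)}-2y_\star)$, which therefore tends to zero. The rest is unchanged.
\end{rem}

\section{Eigenvalue distribution of the preconditioned matrix}\label{Sec4}

Let $\cK=\Omega+\cA$ be the MGSS preconditioner. For symmetric $A$, the eigenvalues of $\cK^{-1}\cA$ are located in \cite[Theorems 4 and 5]{SR} through a chain of similarity transformations modeled on \cite{RCN}. These transformations can be avoided by working with the pencil $\cA-\theta\Omega$. We use the familiar technique of testing the block rows against the eigenvector and separating real from nonreal eigenvalues, as in Benzi and Simoncini \cite{BS} and in \cite{SR}.

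\begin{thm}\label{eig}
Let $A$, $H$ and $Q$ be symmetric positive definite, and let $\sigma_{\min}$ be the smallest nonzero singular value of $B\neq0$. Put
\[
a=\frac{\lambda_{\min}(A)}{\lambda_{\max}(H)},\qquad
c=\frac{\lambda_{\max}(A)}{\lambda_{\min}(H)},\qquad
s=\frac{\sigma_{\min}^2}{\lambda_{\max}(Q)\lambda_{\max}(A)}.
\]
Every nonzero eigenvalue $\mu$ of $\cK^{-1}\cA$ satisfies $|\mu-\frac12|<\frac12$. Moreover:
\begin{enumerate}
\item[(a)] if $\mu$ is not real, then $|\mu-1|^2\leqslant\dfrac{1}{1+a}$;
\item[(b)] if $\mu$ is real, then $\min\Big\{\dfrac{a}{1+a},\dfrac{s}{1+s}\Big\}\leqslant\mu\leqslant\dfrac{c}{1+c}$.
\end{enumerate}
\end{thm}
\begin{proof}
An eigenvector $v=(x;y)$ satisfies $(1-\mu)\cA v=\mu\Omega v$, so $\mu\neq1$. With $\theta=\mu/(1-\mu)\neq0$ we have $\mu=\theta/(1+\theta)$ and
\begin{equation}\label{pencil}
(A-\theta H)x=-B^Ty,\qquad -Bx=\theta Qy.
\end{equation}
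Here $x\neq0$, since otherwise $y=0$ too. Multiplying the first equation by $x^*$ and inserting the second, we get
\begin{equation}\label{test}
x^*Ax=\theta\,x^*Hx+\bar\theta\,y^*Qy.
\end{equation}
Thus $\Re(\theta)>0$, and $|\mu-\frac12|=\frac12|\theta-1|/|\theta+1|<\frac12$.

(a) If $\theta$ is not real, the imaginary part of \eqref{test} gives $x^*Hx=y^*Qy$. The real part then gives $2\Re(\theta)=x^*Ax/x^*Hx\geqslant a$. Hence $|\mu-1|^{-2}=|1+\theta|^2\geqslant1+a$.

(b) If $\theta$ is real, then $0<\theta\leqslant x^*Ax/x^*Hx\leqslant c$ by \eqref{test}. As $\theta/(1+\theta)$ is increasing for $\theta>0$, it remains to show that $\theta<a$ implies $\theta\geqslant s$. For $\theta<a$, the symmetric matrix $A-\theta H$ has its eigenvalues in $(0,\lambda_{\max}(A)]$. So \eqref{pencil} yields $y\neq0$ and
\begin{equation}\label{low}
\theta\,y^*Qy=y^*B(A-\theta H)^{-1}B^Ty\geqslant\frac{\|B^Ty\|_2^2}{\lambda_{\max}(A)}.
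\end{equation}
Let $z$ be the orthogonal projection of $y$ onto the range of $B$. By \eqref{pencil}, $Qy$ lies in that range, so $\|y\|_Q^2=z^*Qy\leqslant\|z\|_Q\|y\|_Q$. Since $\|B^Ty\|_2=\|B^Tz\|_2\geqslant\sigma_{\min}\|z\|_2$, we obtain
\[
y^*Qy\leqslant\|z\|_Q^2\leqslant\lambda_{\max}(Q)\|z\|_2^2\leqslant\frac{\lambda_{\max}(Q)}{\sigma_{\min}^2}\,\|B^Ty\|_2^2.
\]
Together with \eqref{low}, this gives $\theta\geqslant s$.
\end{proof}

\begin{rem}
Part (a) is \cite[Theorem 4]{SR}. The interval of \cite[Theorem 5]{SR} arises from the one in part (b) by two replacements. In $s$, the number $\lambda_{\max}(A)$ becomes $\lambda_{\max}(H)+\kappa(H)\lambda_{\max}(A)$, where $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$. In $c$, it becomes $\lambda_{\max}(A)+\|B\|_2^2/\lambda_{\min}(Q)$. The first replacement decreases $s$ and the second increases $c$. Hence the interval in part (b) is strictly contained in the earlier one.
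\end{rem}

\section{Conclusion}\label{Sec5}

For a consistent saddle point problem with positive definite $A$, and for any symmetric positive definite $H$ and $Q$, the semi-convergence of the MGSS method follows from the identity \eqref{drop} and the block row \eqref{row}. The conditions on the pseudo-spectral radius and on the index, which the earlier proofs had to verify first, become consequences of convergence. When $A$ is also symmetric and $B\neq0$, the eigenvalue bounds of \cite[Theorems 4 and 5]{SR} follow directly from the equations \eqref{pencil}, with a smaller interval for the nonzero real eigenvalues.

\end{document}
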